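# On selecting the most columns with a given volume and the exact ratio of Greedy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subset selection; Maximum volume sub-matrix; Column pivoting; Hadamard's maximal determinant; Inapproximability

**Abstract.** Given a matrix with $n$ unit columns and a number $V$, we consider the problem of selecting as many columns as possible whose volume is at least $V$. Çivril and Magdon-Ismail showed that Greedy selects $\Omega(k/\log k)$ columns when the optimum is $k$ and $V$ is exponentially small in $k$. We determine how far this can be improved. If $V\le e^{-\alpha k/2}$ for a fixed $\alpha>0$, the approximation threshold is the root $\rho$ of $\rho/(1-\rho)+\ln(1-\rho)=\alpha$: every smaller ratio is achievable in polynomial time, and every larger one is NP-hard. We also find the asymptotic worst-case ratio of Greedy, which is a strictly smaller positive constant. For fixed $V<1$, Greedy has ratio $\Omega(n^{-1/2})$, and ratio $n^{-1/2+\epsilon}$ is NP-hard. Finally, for selecting $k$ columns of maximum volume, we show that the worst-case ratio of Greedy is exactly $1/h(k)$, where $h(k)$ is the largest determinant of a $k\times k$ matrix with entries $\pm1$. The conjectured ratio $1/2^{k-1}$ is thus correct precisely for $k\le3$.

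## 1. Introduction

As a first example, let $\epsilon=1/10$ and take the four vectors $v_j=(1+\epsilon)\epsilon^{j-1}e_j$ in $\mathbb R^4$, together with the columns of

$$W=\begin{pmatrix}1&1&1&1\\ \epsilon&-\epsilon&\epsilon&-\epsilon\\ \epsilon^2&\epsilon^2&-\epsilon^2&-\epsilon^2\\ \epsilon^3&-\epsilon^3&-\epsilon^3&\epsilon^3\end{pmatrix}.$$

The Greedy algorithm repeatedly takes the vector farthest from the span of those already taken. Here it takes $v_1,\dots,v_4$, although the volume of $W$ is $16/(1+\epsilon)^4>10$ times larger. Its loss can be measured in volume, or in the number of vectors that must be given up to retain a prescribed volume. These measures lead to the two problems posed by Çivril and Magdon-Ismail [3] for a matrix $A\in\mathbb R^{m\times n}$:

(i) MAX-VOL($k$): find $k$ columns of largest volume;

(ii) MaxSubset($V$): if the columns have unit norm, find a largest set of columns with volume at least $V$.

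We first recall what is known about each.

### 1.1. Maximum volume and column pivoting

Greedy is the pivoting rule of the QR factorization of Businger and Golub [2]. Its basic guarantee is the following.

**Theorem 1** ([3]). *The worst-case ratio of Greedy for MAX-VOL($k$) lies between $1/k!$ and $1/2^{k-1}$.*

It is conjectured in [3] that the ratio is $1/2^{k-1}$. Bounds that depend on the spectrum appear in [11,12]. For the related largest simplex problem, Packer [17] obtained a factor $O(k)^{k/2}$. An exponential loss is unavoidable unless P = NP [13,4], and Nikolov [15] achieves $e^{-k/2-o(k)}$ by convex programming.

Di Summa, Eisenbrand, Faenza and Moldenhauer [5] studied Khachiyan's algorithm, which runs Greedy on a matrix of rank $k$ after a change of coordinates. They placed its loss between $((1-o(1))\ln k)^{k/2}$ and $((e+o(1))\ln k)^{k/2}$. Their bad instances contain a diagonal matrix and a Hadamard matrix with scaled rows. The example above and those of Section 3 adapt this construction. With steeper scaling it already contradicts the conjecture at Hadamard orders $k\ge4$, although [5] does not draw that conclusion.

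Gollapudi, Mahabadi and Sivashankar [8, Theorem 10] state that Greedy loses at most a factor $\prod_{i=2}^k(1+\sqrt i)$. This cannot hold. For $k=8$ the product is below $3100$, while Theorem 12 gives losses approaching $4096$. (The proof of their Theorem 5 bounds the norm of the inverse of a unit triangular matrix by its eigenvalues.)

### 1.2. Subsets with a prescribed volume

The only approximation guarantee for MaxSubset that we know of is the following.

**Theorem 2** ([3]). *If the columns have unit norm and the largest volume of $k$ columns is $V\le2^{-\Omega(k)}$, then Greedy selects $\Omega(k/\log k)$ columns with volume at least $V$.*

We make the constant in this hypothesis a parameter.

**Definition 3.** For an instance of MaxSubset, let $k^*$ be the optimal number of columns and let $L=\ln(1/V^2)$. The *rate* of the instance is $L/k^*$. Thus the rate is at least $\alpha$ exactly when $V\le e^{-\alpha k^*/2}$.

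### 1.3. Our contributions

For $0<\rho<1$, put

$$f(\rho)=\frac{\rho}{1-\rho}+\ln(1-\rho),\qquad 
g(\rho)=\min_{0\le\theta<1}\frac{\rho}{(1-\rho)(1-\theta)}\left(\ln\frac1{1-\rho}-\rho\,\frac{\theta\ln(1/\theta)}{1-\theta}\right).\tag{1}$$

Both functions increase from $0$ to $\infty$, and $f<g$ (see Lemma 13). Let $\rho^*(\alpha)=f^{-1}(\alpha)$ and $\rho_G(\alpha)=g^{-1}(\alpha)$. We prove the following.

(i) For fixed $\alpha>0$, MaxSubset on instances of rate at least $\alpha$ has approximation threshold $\rho^*(\alpha)$. Larger constant ratios are NP-hard (Theorem 5). Smaller ones are achieved in deterministic polynomial time (Theorem 19).

(ii) On these instances Greedy selects at least $\lfloor\rho_G(\alpha)k^*\rfloor$ columns, and the constant $\rho_G(\alpha)$ is best possible (Theorems 15 and 17). This removes the logarithm from Theorem 2.

(iii) For $1/n\le L\le n$, Greedy has ratio at least $\frac14\sqrt{L/n}$ (Corollary 16). For every efficiently computable target $V(n)$ in this range, ratio $n^\epsilon\sqrt{L/n}$ is NP-hard (Theorem 4).

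(iv) For every $k$, the worst-case ratio of Greedy for MAX-VOL($k$) is exactly $1/h(k)$ (Theorem 12). The same method shows that Khachiyan's algorithm loses at most $((1+o(1))\ln k)^{k/2}$, which matches the examples of [5].

For instance, at $\alpha\approx0.615$ Greedy guarantees half of the optimal number of columns, while the polynomial-time limit is about $0.608$. As $\alpha\to0$, both $\rho_G(\alpha)$ and $\rho^*(\alpha)$ are asymptotic to $\sqrt{2\alpha}$.

### 1.4. Preliminaries and notation

We identify a set of columns with the matrix $C$ that they form, and write $\operatorname{Vol}(C)=\sqrt{\det C^TC}$. The distance from $v$ to the span of $C$ is $d(v,C)$, so $\operatorname{Vol}(C\cup\{v\})=d(v,C)\operatorname{Vol}(C)$. In particular, deleting a unit column never decreases the volume. The ratio of an algorithm is the value it attains divided by the optimum. We write $x_+=\max(x,0)$ and $[N]=\{1,\dots,N\}$. Inputs are rational in statements about complexity and may be real otherwise.

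The largest determinant $h(k)$ of a $k\times k$ sign matrix is $1,2,4,16$ for $k=1,2,3,4$. It satisfies $h(k+1)\ge2h(k)$ and $h(k)\le k^{k/2}$. The last bound is attained by Hadamard matrices, which exist whenever $k$ is a power of two.

### 1.5. Organization of the paper

Section 2 contains the hardness results. Section 3 analyzes Greedy for both problems and gives the matching examples. Section 4 gives the algorithm that reaches the threshold, and Section 5 lists some remaining questions.

## 2. Hardness of MaxSubset

The decision problem is as follows.

Problem: **MaxSubset**
Instance: A rational matrix $A$ with unit columns, a rational $V\in(0,1]$, and an integer $\ell$.
Question: Do some $\ell$ columns of $A$ have volume at least $V$?

### 2.1. Hardness in terms of the number of columns

**Theorem 4.** *Let $V=V(n)$ be rational and computable in time polynomial in $n$, with $1/n\le L\le n$ for large $n$. For every $\epsilon>0$, it is NP-hard to approximate MaxSubset($V$) with ratio $n^\epsilon\sqrt{L/n}$. In particular, ratio $n^{-1/2+\epsilon}$ is NP-hard for every fixed rational $V\in(0,1)$.*

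**Proof.** Let $\eta=\epsilon/3$. By a theorem of Zuckerman [20], it is NP-hard to approximate the largest independent set of an $n$-vertex graph within a factor $n^{1-\eta}$.

Fix an integer $r\ge1/\eta$. Give the edges of the graph independent random signs, and let $B$ be the signed adjacency matrix. A closed walk contributes to $\mathbb E\operatorname{tr}B^{2r}$ only if it uses every edge an even number of times. Such a walk visits at most $r+1$ vertices, so
$$\mathbb E\operatorname{tr}B^{2r}\le n^{r+1}(r+1)^{2r}.$$
Conditional expectations can be computed by listing all walks. Fixing the signs one at a time, we therefore find in polynomial time a signing $B$ and an integer $M>\|B\|_2$ with $M^2=O(n^{1+\eta})$.

Gaussian elimination gives $I+B/M=\sum_i\delta_iz_iz_i^T$ with rational vectors $z_i$ and positive rationals $\delta_i$. Each $\delta_i=a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, as the binary expansion of $ab$ shows. Hence we can compute a rational matrix $A$ with $A^TA=I+B/M$. Its columns have unit norm.

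Let $J$ be a set of vertices spanning $e$ edges, and let $B_J$ be the corresponding principal sub-matrix. The eigenvalues of $B_J/M$ lie in $(-1,1)$, sum to zero, and have sum of squares $2e/M^2$. Since $\ln(1+x)\le x-x^2/4$ on this interval,
$$\ln\operatorname{Vol}(A_J)^2\le-e/(2M^2).$$
Thus every feasible set spans at most $2M^2L$ edges.

Suppose that the graph has an independent set of size at least $n^{1-\eta}$. Its columns are orthonormal, so an algorithm with the stated ratio returns $\ell\ge n^{2\eta}\sqrt{Ln}\ge n^{2\eta}$ columns. Among the corresponding vertices, the minimum-degree rule finds an independent set whose size is at least the Turán bound
$$\frac{\ell^2}{\ell+2e}\ge\min\left\{\frac\ell2,\frac{\ell^2}{8M^2L}\right\}=\Omega(n^{2\eta}).$$
For large $n$ this is within a factor $n^{1-\eta}$ of the optimum. If the graph has no independent set of size $n^{1-\eta}$, a single vertex is within that factor. □

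### 2.2. Hardness at a fixed rate

**Theorem 5.** *Fix $\alpha>0$ and $\rho^*(\alpha)<\rho<1$. It is NP-hard to approximate MaxSubset with ratio $\rho$ on instances of rate at least $\alpha$.*

As in [3], an exact cover will yield orthonormal columns. However, we represent each set by a generic orthonormal basis instead of a single vector. The set system is that of Feige [6]; uniquely covered points in such systems were studied in [10]. The use of random vectors to make all large minors small goes back at least to [18].

Problem: **Label Cover**
Instance: A bipartite graph on $U\cup Y$ with all degrees equal to $d_U$ in $U$ and to $d_Y$ in $Y$, alphabets $\Sigma,\Gamma$, and a map $\pi_{uy}:\Sigma\to\Gamma$ for each edge.
Question: Are there labels $a_u\in\Sigma$ and $b_y\in\Gamma$ with $\pi_{uy}(a_u)=b_y$ on every edge?

The *value* of an instance is the largest fraction of edges that can be satisfied. For every $\delta>0$ there are constant degrees and alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [1,19,6].

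Let $\Omega$ consist of the pairs $(y,\phi)$, where $y\in Y$ and $\phi$ maps $\Gamma$ to the neighbors of $y$. For $u\in U$ and $a\in\Sigma$, put
$$S_{u,a}=\{(y,\phi): y\text{ is adjacent to }u\text{ and }\phi(\pi_{uy}(a))=u\}.$$
Call this indexed family $\mathcal S$, and let $K=\max(d_Y,|\Sigma|)$. All the sets have the same constant size $s=d_Ud_Y^{|\Gamma|-1}$, and $|\Omega|=s|U|$. There are at most $K|U|$ sets, and each point lies in at most $K^2$ of them.

If a labeling satisfies every edge, then $(y,\phi)\in S_{u,a_u}$ exactly when $u=\phi(b_y)$. In this case the sets $S_{u,a_u}$ partition $\Omega$. The first lemma treats the other case.

**Lemma 6.** *Suppose that the value is at most $\delta$. Choose each $S\in\mathcal S$ independently with probability $t_S$, where $\sum_St_S\le|U|$. Let $Z$ count the chosen sets that contain a uniformly random point of $\Omega$. Then*
$$(1-\rho)\Pr[Z=0]+\Pr[Z=1]\le e^{-\rho+4\sqrt\delta}.$$

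**Proof.** Let the point be $(y,\phi)$, and condition on $y$. Then $Z=\sum_{b\in\Gamma}Z_b$, where $Z_b$ counts the chosen sets $S_{u,a}$ with $u=\phi(b)$ and $\pi_{uy}(a)=b$. The $Z_b$ are independent, since they depend on different values of $\phi$ and on disjoint collections of pairs $(u,a)$.

Put $q_{yb}=\Pr[Z_b\ge1\mid y]$, $q_y=\max_bq_{yb}$ and $Q=\sum_bq_{yb}$. Then $\Pr[Z=0\mid y]\le e^{-Q}$ and $\Pr[Z=1\mid y]\le Qe^{-Q+q_y}$. Conditionally on $y$, the quantity to be bounded is therefore at most
$$e^{q_y}(1-\rho+Q)e^{-Q}\le e^{q_y}e^{-\rho}\le(1+2q_y)e^{-\rho}.$$

It remains to show that $\mathbb E_yq_y\le2\sqrt\delta$. Write $t_{u,a}$ for the probability of $S_{u,a}$, and call $u$ heavy if $\sum_at_{u,a}>1/\sqrt\delta$. At most a $\sqrt\delta$ fraction of $U$ is heavy. Give each other $u$ a random label, using $a$ with probability at least $\sqrt\delta\,t_{u,a}$. Give $y$ a label $b_y$ attaining $q_y$. Averaging over a uniform edge $uy$, we obtain
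$$\mathbb E_yq_y\le\mathbb E_{uy}\min\Big\{1,\sum_{a:\pi_{uy}(a)=b_y}t_{u,a}\Big\}\le\sqrt\delta+\frac{\Pr[uy\text{ is satisfied}]}{\sqrt\delta}\le2\sqrt\delta.\qquad\square$$

We now define the vectors. Let $D$ be a large constant, and put $N=sD$ and $k=|\Omega|D=|U|N$. Index the coordinates of $\mathbb R^k$ by $\Omega\times[D]$. Order the points of each set $S$, and let $E_S:\mathbb R^N\to\mathbb R^k$ be the resulting embedding onto the coordinates $S\times[D]$. Given matrices $O_S\in SO(N)$, let $A$ consist of the columns of all the matrices $E_SO_S$.

If the value is $1$, then $A$ contains $k$ orthonormal columns, whatever the $O_S$ are. For small value, we first consider random $O_S$.

**Lemma 7.** *Suppose that the value is at most $\delta$ and that the $O_S$ are independent and Haar distributed. For every fixed set $J$ of $\ell\le k$ column indices,*
$$\mathbb E\operatorname{Vol}(A_J)^2\le(N+1)^{Kk/N}(1-\rho)^{\ell-k}e^{(-\rho+4\sqrt\delta)k}.$$

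**Proof.** Suppose that $J$ takes $\ell_S$ columns from the block of $S$, and let $\omega_S$ be their exterior product. Then $\operatorname{Vol}(A_J)^2=\|\bigwedge_S\omega_S\|^2$, which is a quadratic form in each $\omega_S$ separately.

The $\ell_S$ columns span a uniformly random subspace of $\mathbb R^{S\times[D]}$, whose law is invariant under permutations and sign changes of the coordinates. Hence the coordinates of the unit vector $\omega_S$ have equal second moments and vanishing mixed moments. The same holds for the exterior product of the standard basis vectors indexed by a uniform $\ell_S$-subset $R_S$ of $S\times[D]$. Replacing the $\omega_S$ one at a time gives
$$\mathbb E\operatorname{Vol}(A_J)^2=p:=\Pr[\text{the independent sets }R_S\text{ are pairwise disjoint}].$$

To bound $p$, form $R'_S$ by keeping each element of $S\times[D]$ independently with probability $t_S=\ell_S/N$. Note that $\sum_St_S=\ell/N\le|U|$. Give a coordinate weight $1-\rho$ if it lies in none of the $R'_S$, weight $1$ if it lies in exactly one, and weight $0$ otherwise. The $k$ weights are independent. By the AM–GM inequality and Lemma 6, their product has expectation at most $e^{(-\rho+4\sqrt\delta)k}$.

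The most likely size of $R'_S$ is $\ell_S$, so this size has probability at least $1/(N+1)$. Given this size, $R'_S$ is distributed as $R_S$. If all the sets have these sizes and are disjoint, the product of the weights is $(1-\rho)^{k-\ell}$. Its expectation is therefore at least $(N+1)^{-|\mathcal S|}\,p\,(1-\rho)^{k-\ell}$. The lemma follows since $|\mathcal S|\le Kk/N$. □

The next lemma gives one deterministic choice of bases that works for all $J$.

**Lemma 8.** *Fix the degrees and alphabets, and let $\gamma,\eta>0$. For every sufficiently large constant $D$, one can compute in polynomial time rational $O_S\in SO(N)$ such that, for all $J$ with $|J|\le k$,*
$$\det(A_J^TA_J+\gamma I)\le e^{3\eta k}\,\mathbb E\det(\tilde A_J^T\tilde A_J+\gamma I),$$
*where $\tilde A$ is built from independent Haar matrices.*

**Proof.** For any choice of bases, $AA^T=\sum_SE_SE_S^T\preceq K^2I$. Choose a polynomial $P$, of degree $r\ge1$ say, that is within $\eta$ of $\ln(x+\gamma)$ on $[0,K^2]$. It suffices to ensure that
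$$\operatorname{tr}P(A_J^TA_J)\le\mathbb E\operatorname{tr}P(\tilde A_J^T\tilde A_J)+\eta k\qquad\text{for all }J.\tag{2}$$
Indeed, (2) gives $\ln\det(A_J^TA_J+\gamma I)\le\mathbb E\ln\det(\tilde A_J^T\tilde A_J+\gamma I)+3\eta k$, and Jensen's inequality finishes the proof.

Let $\Pi_S$ be the projection onto the span of the columns that $J$ takes from the block of $S$. For $1\le i\le r$,
$$\operatorname{tr}(A_J^TA_J)^i=\sum_{S_1,\dots,S_i}\operatorname{tr}(\Pi_{S_1}\cdots\Pi_{S_i}).\tag{3}$$
A term vanishes unless consecutive sets intersect. Each set meets at most $sK^2$ sets, so only $O(k/N)$ terms remain. The implied constant is independent of $D$.

Color $\mathcal S$ greedily so that distinct sets within distance $r$ in the intersection graph have different colors. The number $\chi$ of colors needed is bounded independently of $D$ and of the instance. We will choose $Q_1,\dots,Q_\chi\in SO(N)$ and let $O_S$ be the matrix assigned to the color of $S$. Each remaining term of (3) then has the form
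$$\Phi(Q_1,\dots,Q_\chi)=\operatorname{tr}\prod_{j=1}^iQ_{c_j}\Delta_jQ_{c_j}^T\,(T_j\otimes I_D).$$
Here the $c_j$ are colors, the $\Delta_j$ are diagonal $0/1$ matrices, and the $T_j$ are $s\times s$ partial permutation matrices. Distinct sets in a term have distinct colors. So, for independent Haar matrices $Q_c$, the mean of $\Phi$ equals the mean of the corresponding term for $\tilde A$.

There are $O(2^{rN})$ functions of this form in all. Each is $2r\sqrt N$-Lipschitz in the Frobenius metric, because every factor has spectral norm at most one. We use concentration on $SO(N)^\chi$ [14, Theorem 5.17]: for $N\ge3$, a $\Lambda$-Lipschitz function deviates from its mean by at least $t$ with probability at most $2\exp(-c_0Nt^2/\Lambda^2)$, where $c_0>0$ is an absolute constant.

For fixed $\tau>0$, a deviation of $\tau N$ thus has probability $e^{-\Omega(N^2)}$. For large $D$, a union bound gives a tuple $(Q_c)$ for which all the deviations are smaller than $\tau N$. Rational matrices are dense in $SO(N)$ by the Cayley transform, so the tuple can be taken rational. It does not depend on the instance and is a constant of the reduction.

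The total error in (2) is $O(k/N)\cdot\tau N=O(\tau k)$. Choosing $\tau$ small enough, and then $D$, proves (2). □

**Proof of Theorem 5.** We have $f(\rho)>\alpha$. Choose $\beta\in(\alpha,f(\rho))$ such that, with $q=e^{-\beta}$, both $\sqrt q$ and $\sqrt{1-q}$ are rational. Put
$$\eta=(1-\rho)(f(\rho)-\beta)/7,\qquad\gamma=\eta(1-\rho).$$
Choose $\delta$ with $4\sqrt\delta\le\eta$. Then take $D$ large enough for Lemma 8 and for $K\ln(N+1)/N\le\eta$. Since $k\ge D$, we may also assume that $k$ exceeds any given constant.

Let $A$ be the matrix of Lemma 8. Form $A'$ by replacing each column $a$ with the unit vector $(\sqrt{1-q},\sqrt q\,a)\in\mathbb Q^{k+1}$, and set $V=q^{k/2}$. We have $k^*\le k+1$, so the rate is at least $\beta k/(k+1)\ge\alpha$. Moreover,
$$A_J'^{\,T}A_J'=qA_J^TA_J+(1-q)\mathbf 1\mathbf 1^T.\tag{4}$$

If the value is $1$, the $k$ orthonormal columns of $A$ give $k$ columns of $A'$ with volume at least $V$.

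Suppose that the value is at most $\delta$, and let $|J|=\ell=\lceil\rho k\rceil$. By Lemma 7,
$$\mathbb E\det(\tilde A_J^T\tilde A_J+\gamma I)=\sum_{T\subseteq J}\gamma^{\ell-|T|}\,\mathbb E\operatorname{Vol}(\tilde A_T)^2\le\frac{(1-\rho+\gamma)^\ell}{(1-\rho)^k}e^{(-\rho+2\eta)k}\le(1-\rho)^{\ell-k}e^{(-\rho+3\eta)k}.$$
The last expression is at most $e^{(-(1-\rho)f(\rho)+3\eta)k}$. By (4), the formula for a rank-one update and Lemma 8,
$$\frac{\operatorname{Vol}(A'_J)^2}{V^2}\le q^{\ell-k}\Big(1+\frac{\ell}{q\gamma}\Big)\det(A_J^TA_J+\gamma I)\le\Big(1+\frac{k}{q\gamma}\Big)e^{(-(1-\rho)(f(\rho)-\beta)+6\eta)k}.$$
The exponent is $-\eta k$, so this is less than $1$ for large $k$.

An algorithm with ratio $\rho$ therefore returns at least $\ell$ columns in the first case and fewer than $\ell$ in the second. □

## 3. The Greedy approximation algorithm

**Algorithm 1: Greedy**

> $G_0\leftarrow\emptyset$
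> **for** $j=1,\dots,\operatorname{rank}A$ **do**
> &emsp;let $v_j$ be the first column of $A$ that maximizes $d(v,G_{j-1})$
> &emsp;$d_j\leftarrow d(v_j,G_{j-1})$; $\;G_j\leftarrow G_{j-1}\cup\{v_j\}$
> **endfor**

For MAX-VOL($k$) the output is $G_k$. For MaxSubset($V$) it is the last $G_j$ with volume at least $V$. The *pivots* $d_j$ are non-increasing, and $\operatorname{Vol}(G_j)=d_1\cdots d_j$. Our guarantees hold however ties are broken. The examples with unit columns use the stated rule.

### 3.1. Approximation ratio of Greedy

**Theorem 9.** *If $\operatorname{rank}A\ge k$, then every set $W$ of $k$ columns satisfies*
$$\operatorname{Vol}(W)\le\min\Big\{h(k),\ \big(1+2\ln(d_1/d_k)\big)^{k/2}\Big\}\operatorname{Vol}(G_k).$$

The columns of $W$ need not lie in the span of $G_k$. The following lemma removes this difficulty without any loss.

**Lemma 10.** *Let $W=\{w_1,\dots,w_k\}$ be linearly independent columns of $A$. There is a $k\times k$ matrix $X$ with $X^TX=W^TW$ and*
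$$\sum_{l\ge j}X_{li}^2\le d_j^2\qquad\text{for all }i,j.$$

**Proof.** Choose unit vectors $u_k,u_{k-1},\dots,u_1$ in the span of $W$, in this order, with $u_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to $u_{j+1},\dots,u_k$. Each choice imposes $k-1$ linear conditions on a $k$-dimensional space, so it is possible. The $u_j$ form an orthonormal basis of the span of $W$. Put $X_{ji}=u_j\cdot w_i$.

The vectors $u_j,\dots,u_k$ are orthonormal and orthogonal to $G_{j-1}$. Hence $\sum_{l\ge j}X_{li}^2\le d(w_i,G_{j-1})^2\le d_j^2$. □

**Proof of Theorem 9.** We may assume that $W$ is independent. Let $Y_{ji}=X_{ji}/d_j$, so that $|\det Y|=\operatorname{Vol}(W)/\operatorname{Vol}(G_k)$. The entries of $Y$ lie in $[-1,1]$. As the determinant is affine in each entry, $|\det Y|\le h(k)$.

For the second bound, fix $i$ and put $T_j=\sum_{l\ge j}X_{li}^2\le d_j^2$. Summation by parts gives
$$\sum_jY_{ji}^2=\frac{T_1}{d_1^2}+\sum_{j\ge2}T_j\Big(\frac1{d_j^2}-\frac1{d_{j-1}^2}\Big)\le1+\sum_{j\ge2}\Big(1-\frac{d_j^2}{d_{j-1}^2}\Big)\le1+2\ln\frac{d_1}{d_k}.$$
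Now apply Hadamard's inequality to the columns of $Y$. □

The second bound refines the ellipsoid argument of [5]. The change of coordinates in Khachiyan's algorithm ensures $d_1/d_k\le\sqrt{(1+\epsilon)k}$ [5, Section 2]. Its loss is therefore at most $(1+\ln((1+\epsilon)k))^{k/2}$, which removes the factor $e$ from the base in [5, Theorem 1].

### 3.2. Lower bound for Greedy

We use a version of the construction of [5] with unit columns and arbitrary pivots.

**Lemma 11.** *Let $H$ be a $k\times k$ sign matrix, and let $1=t_1>\dots>t_k>t_{k+1}=0$. There is a $k\times2k$ matrix with unit columns on which Greedy has $d_j^2=t_j$, and which contains $k$ columns $W$ with*
$$\operatorname{Vol}(W)^2=(\det H)^2\prod_{j=1}^k(t_j-t_{j+1}).$$

**Proof.** Take $A=[v_1\cdots v_k\ w_1\cdots w_k]$, where
$$v_j=\sqrt{1-t_j}\,e_1+\sqrt{t_j}\,e_j,\qquad w_i=\sum_{j}\sqrt{t_j-t_{j+1}}\,H_{ji}\,e_j.$$
All columns have unit norm, so Greedy starts with $v_1=e_1$. Suppose that it has taken $v_1,\dots,v_{j-1}$, whose span is that of $e_1,\dots,e_{j-1}$. The squared distance to this span is $t_l\le t_j$ for $v_l$ with $l\ge j$, and is $t_j$ for every $w_i$. So Greedy takes $v_j$. The formula for the volume follows because $W$ is $H$ with its rows scaled. □

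**Theorem 12.** *For every $k$, the infimum of the ratio of Greedy for MAX-VOL($k$) is $1/h(k)$. The infimum is the same over matrices with unit columns, and over matrices on which no ties occur.*

**Proof.** Theorem 9 shows that the ratio is at least $1/h(k)$. In Lemma 11, take $|\det H|=h(k)$ and $t_j=\delta^{j-1}$ for $j\le k$. Then
$$\operatorname{Vol}(W)/\operatorname{Vol}(G_k)=h(k)(1-\delta)^{(k-1)/2},$$
which tends to $h(k)$ as $\delta\to0$. To remove ties, multiply $v_1$ by $1+\delta$ and each $w_i$ by $1-\delta$. The limit is unchanged. □

Since $h(k)=2^{k-1}$ for $k\le3$ and $h(k)\ge2^k$ for $k\ge4$, the conjecture of [3] holds exactly for $k\le3$.

### 3.3. The number of unit vectors selected by Greedy

We now compare $G_\ell$ with a set of $k>\ell$ columns. Lemmas 10 and 11 turn this into an optimization over pivot sequences, which we solve with a Lagrange multiplier $\mu$. For $0<\rho<1$ and $1<\mu<1/\rho$, define
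$$F(\rho,\mu)=-\int_0^\rho\ln\Big(1-\mu\frac{\rho-x}{1-x}\Big)\,dx.$$

**Lemma 13.** *We have $g(\rho)=\min_{1<\mu<1/\rho}F(\rho,\mu)/(\mu-1)$, and the minimum is attained. The functions $f$ and $g$ are increasing bijections from $(0,1)$ to $(0,\infty)$, and*
$$f(\rho)<g(\rho)\le\min\Big\{\Big(\frac{\rho}{1-\rho}\Big)^2,\ \frac{1+\sqrt\rho}{1-\sqrt\rho}f(\rho)\Big\}.$$

**Proof.** Put $\theta=(1-\mu\rho)/(1-\rho)$ and $\psi(\theta)=\theta\ln(1/\theta)/(1-\theta)\in[0,1)$, with $\psi(0)=0$. On $[0,\rho]$, the function $1-x-\mu(\rho-x)$ runs linearly from $\theta(1-\rho)$ to $1-\rho$. Integration gives $F=-\ln(1-\rho)-\rho\psi(\theta)$. Since $\mu-1=(1-\rho)(1-\theta)/\rho$, the quotient $F/(\mu-1)$ is the expression minimized in (1).

That expression is positive and strictly increasing in $\rho$. It tends to $\infty$ as $\theta\to1$, locally uniformly in $\rho$, and its derivative in $\theta$ tends to $-\infty$ as $\theta\to0$. So the minimum is attained at some $\theta\in(0,1)$, and $g$ is continuous and strictly increasing. Taking $\theta=0$ gives $g(\rho)\le(\rho/(1-\rho))^2$.

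Next, $\int_0^\rho\frac{\rho-x}{1-x}\,dx=(1-\rho)f(\rho)$. From $-\ln(1-u)>u$ we get $F>\mu(1-\rho)f(\rho)>(\mu-1)f(\rho)$, so $g>f$. The remaining bound follows by taking $\mu=\rho^{-1/2}$ and using $-\ln(1-u)\le u/(1-\sqrt\rho)$ for $0\le u\le\sqrt\rho$. Finally, $f'(\rho)=\rho/(1-\rho)^2>0$ and $f$ has limits $0$ and $\infty$, so the bounds give the same limits for $g$. □

As $f(\rho)\sim\rho^2/2$ for $\rho\to0$, the lemma gives the asymptotics stated in Section 1.3.

For given $k,\rho,\mu$, let
$$C(z)=k-z-\mu(\rho k-z)_+,\qquad c_j=C(j).$$
Then $C>0$ on $[0,k)$. For a sequence $1=t_1>\dots>t_k>t_{k+1}=0$, put $r_j=t_{j+1}/t_j$ for $j<k$. Expanding each $t_j$ as a product of ratios gives
$$\prod_{j=1}^{\ell}t_j=\prod_{j=1}^{k-1}r_j^{(\ell-j)_+},\qquad
\prod_{j=1}^k(t_j-t_{j+1})=\prod_{j=1}^{k-1}(1-r_j)r_j^{c_j}\cdot\Big(\prod_{j=1}^{k-1}r_j^{(\rho k-j)_+}\Big)^{\mu}.\tag{5}$$
The maximum of $(1-r)r^c$ on $[0,1]$ is $\varphi(c)=c^c/(c+1)^{c+1}$, attained at $r=c/(c+1)$.

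**Lemma 14.** $\displaystyle kF(\rho,\mu)-\frac{\mu\rho}{1-\mu\rho}\le\ln\Big(k^k\prod_{j=1}^{k-1}\varphi(c_j)\Big)\le kF(\rho,\mu).$

**Proof.** We have $\ln\varphi(c)=-1-\int_0^1\ln(c+y)\,dy$ and $\varphi(c_k)=\varphi(0)=1$. The middle quantity therefore equals
$$k\ln k-k-\sum_{j=1}^k\int_0^1\ln(c_j+y)\,dy.$$
If $c_j+y$ is replaced by $C(j-y)$, this becomes $\int_0^k(\ln(k-z)-\ln C(z))\,dz=kF(\rho,\mu)$.

Now $0\le c_j+y-C(j-y)\le\mu$. The difference vanishes unless $j-y<\rho k$, and in that case $C(j-y)\ge k(1-\mu\rho)$. So the replacement increases the quantity by an amount between $0$ and $\rho k\cdot\mu/(k(1-\mu\rho))$. □

**Theorem 15.** *Let $A$ have unit columns and let $\alpha>0$. If some $k$ columns have volume at least $V$, where $0<V\le e^{-\alpha k/2}$, then Greedy selects at least $\lfloor\rho_G(\alpha)k\rfloor$ columns with volume at least $V$.*

**Proof.** Let $\ell=\lfloor\rho_G(\alpha)k\rfloor$, which we may assume is positive, and let $\rho=\ell/k$. Let $\mu$ attain the minimum in Lemma 13. Since $g(\rho)\le\alpha\le L/k$, we have $kF(\rho,\mu)\le(\mu-1)L$.

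Apply Lemma 10 to the given columns $W$, and put $t_j=\frac1k\sum_i\sum_{l\ge j}X_{li}^2$. Then $t_1=1$ and $t_j\le d_j^2$. Row $j$ of $X$ is non-zero and has squared norm $k(t_j-t_{j+1})$. By Hadamard's inequality for the rows, (5) and Lemma 14,
$$e^{-L}\le\operatorname{Vol}(W)^2\le k^k\prod_{j=1}^k(t_j-t_{j+1})\le e^{kF(\rho,\mu)}\Big(\prod_{j=1}^\ell t_j\Big)^\mu\le e^{(\mu-1)L}\operatorname{Vol}(G_\ell)^{2\mu}.$$
Hence $\operatorname{Vol}(G_\ell)^2\ge e^{-L}=V^2$. □

**Corollary 16.** *On every instance of MaxSubset with $V<1$, Greedy has ratio at least $\frac14\min\{1,\sqrt{L/k^*}\}\ge\frac14\min\{1,\sqrt{L/n}\}$.*

**Proof.** Let $\alpha=L/k^*$. Lemma 13 gives $\rho_G(\alpha)\ge\sqrt\alpha/(1+\sqrt\alpha)\ge\frac12\min\{1,\sqrt\alpha\}$. Greedy always selects at least one column, and $\max\{1,\lfloor x\rfloor\}\ge x/2$. □

**Theorem 17.** *Fix $\alpha>0$. As $k\to\infty$ through the powers of two, there are $k\times2k$ instances with optimum $k$ and rate at least $\alpha$ on which Greedy selects at most $(\rho_G(\alpha)+o(1))k$ columns.*

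**Proof.** Let $\rho=\rho_G(\alpha)$, and let $\mu$ attain the minimum in Lemma 13. For $0<\sigma<1$, define
$$I(\sigma)=\int_0^\sigma\frac{\sigma-x}{1-x-\mu(\rho-x)_+}\,dx.$$
This function is strictly increasing. The derivative of $F/(\mu-1)$ with respect to $\mu$ vanishes at the minimum, so
$$I(\rho)=\frac{\partial F}{\partial\mu}=\frac{F}{\mu-1}=\alpha.$$

Apply Lemma 11 with a Hadamard matrix and the sequence given by $r_j=c_j/(c_j+1)$. When $j/k$ is bounded away from $1$, we have $c_j=\Theta(k)$ and $\ln r_j=-1/c_j+O(k^{-2})$. Hence, for real numbers $z_k$ with $z_k/k\to\sigma\in(0,1)$, convergence of Riemann sums gives
$$\frac1k\sum_{j<k}(z_k-j)_+\ln r_j\to-I(\sigma).\tag{6}$$
By (5), Lemma 14 and (6) with $z_k=\rho k$,
$$\tfrac1k\ln\operatorname{Vol}(W)^2\to F-\mu I(\rho)=(\mu-1)\alpha-\mu\alpha=-\alpha.$$

Set $V=\min\{\operatorname{Vol}(W),e^{-\alpha k/2}\}$. The matrix has rank $k$, so the optimum is $k$. The rate is at least $\alpha$ and tends to $\alpha$. For any fixed $\sigma\in(\rho,1)$, (5) and (6) give
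$$\tfrac1k\ln\operatorname{Vol}(G_{\lceil\sigma k\rceil})^2\to-I(\sigma)<-\alpha.$$
Thus Greedy selects fewer than $\sigma k$ columns once $k$ is large. □

## 4. An algorithm reaching the threshold

Since $\rho_G(\alpha)<\rho^*(\alpha)$, matching Theorem 5 requires another algorithm. We use the independent sampling of Nikolov [15], with a polynomial relaxation of the kind used in [16]. What we need is a comparison of $\ell$ sampled columns with the best $k$ columns for $k>\ell$.

**Lemma 18.** *Given $1\le\ell\le\operatorname{rank}A$, one can find in deterministic polynomial time a set $T$ of $\ell$ columns such that, for every set $W$ of $k>\ell$ columns and $\sigma=\ell/k$,*
$$\operatorname{Vol}(T)^2\ge\tfrac14\,e^{-k(1-\sigma)f(\sigma)}\operatorname{Vol}(W)^{2\sigma}.$$

**Proof.** Let $a_1,\dots,a_n$ be the columns. For a probability vector $x$, put $M(x)=\sum_ix_ia_ia_i^T$. Let $E_\ell$ denote the $\ell$th elementary symmetric function of the eigenvalues of a matrix. By the Cauchy–Binet formula,
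$$p(x):=\sum_{|J|=\ell}\operatorname{Vol}(A_J)^2\prod_{i\in J}x_i=E_\ell(M(x)).$$
The function $E_\ell^{1/\ell}$ is concave on positive semidefinite matrices [7], so $\ln p$ is concave.

Restrict $x$ by $x_i\ge1/(2\ell n)$ for all $i$. Mixing with the uniform vector shows that this retains a fraction at least $(1-1/(2\ell))^\ell\ge1/2$ of the maximum of $p$. On the restricted simplex, the partial derivatives of $\ln p$ lie in $[0,2\ell n]$. The ellipsoid method [9] therefore finds in polynomial time a rational $x$ with $p(x)\ge\frac14\max p$.

Draw $\ell$ columns independently from $x$. Their expected squared volume is $\ell!\,p(x)$. If the first $j$ draws form $T'$, and $\Pi$ is the projection onto the orthogonal complement of $T'$, the conditional expectation is
$$\operatorname{Vol}(T')^2\,(\ell-j)!\,E_{\ell-j}(\Pi M(x)\Pi).$$
This is computable from a characteristic polynomial. Fixing the draws one at a time gives $T$ with $\operatorname{Vol}(T)^2\ge\ell!\,p(x)$.

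Let $x'$ be uniform on $W$. The AM–GM inequality gives $E_\ell(W^TW)\ge\binom k\ell\operatorname{Vol}(W)^{2\sigma}$, so
$$\ell!\,p(x')\ge\operatorname{Vol}(W)^{2\sigma}\prod_{j=0}^{\ell-1}\Big(1-\frac jk\Big).$$
The logarithm of the product is at least $k\int_0^\sigma\ln(1-z)\,dz=-k(1-\sigma)f(\sigma)$. Since $p(x)\ge p(x')/4$, the lemma follows. □

**Theorem 19.** *Fix $\alpha>0$ and $0<\rho<\rho^*(\alpha)$. There is a deterministic polynomial-time algorithm with ratio $\rho$ for MaxSubset on instances of rate at least $\alpha$.*

**Proof.** Apply Lemma 18 for every $\ell$, and also list all sets whose size is at most a constant $k_0$. Return the largest feasible set found. This is optimal if $k=k^*\le k_0$.

Otherwise, fix $\rho'\in(\rho,\rho^*(\alpha))$ and consider $\ell=\lceil\rho k\rceil$. If $k_0$ is large, then $\sigma=\ell/k\le\rho'$. Lemma 18, applied with an optimal set $W$, gives
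$$\ln\frac{\operatorname{Vol}(T)^2}{V^2}\ge(1-\sigma)\big(L-kf(\sigma)\big)-\ln4\ge k(1-\rho')\big(\alpha-f(\rho')\big)-\ln4.$$
This is non-negative when $k_0$ is large enough in terms of $\alpha$ and $\rho'$. □

## 5. Discussion

Greedy can lose a factor approaching $k^{k/2}$ in volume, yet at a fixed rate it loses only a constant fraction of the columns. The two facts are compatible because, by Theorem 9, a loss of that size requires steeply decreasing pivots. When the pivots decrease steeply, giving up the last columns recovers a great deal of volume.

We leave the following questions open.

- For fixed $V$, Theorem 4 and Corollary 16 differ by a factor $n^\epsilon$. Can an efficient algorithm improve on the ratio $n^{-1/2}$ by an unbounded factor?
- Our examples with unit columns depend on the first column chosen. What are the exact ratios if Greedy is run from every starting column and the best result is kept?
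- Can a combinatorial algorithm, with cost comparable to that of a pivoted QR factorization, reach $\rho^*(\alpha)$?
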